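# Fast Deterministic Evaluation of the Joint Density of Any Subset of the Eigenvalues of Some Finite Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiani and Zanella expressed the joint density of any subset of the ordered eigenvalues of several complex random matrices as a sum of up to factorially many determinants. We compute this density deterministically, with relative error $\varepsilon$, in time polynomial in $1/\varepsilon$, the dimension, and the magnitude and bit length of the data, for subsets of every size. This holds for the Gaussian, uncorrelated central Wishart and null double Wishart ensembles, with nonnegative weight exponents and any fixed rational Dyson index $\beta>0$. For even $\beta$ and integer exponents, the cost grows more slowly than every power of $1/\varepsilon$. For complex central Wishart matrices with general covariance we obtain quasi-polynomial time, provided that the covariance eigenvalues, their inverses, and the inverse spacings of the evaluation points and the origin are polynomially bounded.

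## 1. Introduction

Joint laws of several ordered eigenvalues are needed in multivariate testing, in multi-antenna communications and in signal detection. The density of the whole spectrum is usually explicit. The difficulty lies in integrating out the other eigenvalues while the retained ones keep their ranks.

Exact expressions for a few ordered eigenvalues go back to Krishnaiah and Waikar [1], and numerical methods for low-dimensional marginals are developed in [2, 3]. For complex matrices with $M$ nonzero eigenvalues, Chiani and Zanella [4, Theorem 2.2] treated arbitrary ranks $i_1<\dots<i_L$ by means of a tensor pseudo-determinant. Put $n_\ell=i_\ell-i_{\ell-1}-1$, with $i_0=0$ and $i_{L+1}=M+1$. In the uncorrelated case their formula takes $M!/\prod_\ell n_\ell!$ determinants [4, Section 5.1]. The standard extraction of a coefficient from a determinantal generating function lowers this to $\prod_\ell(n_\ell+1)$; compare [2, 5]. When every second eigenvalue is retained, the two counts are $M!$ and $2^{M/2}$.

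For unrestricted $L$, the polynomial-time methods that we know of are randomized. The classical densities are log-concave on the ordered sector, so Monte Carlo integration [6] applies. In the uncorrelated complex case the pseudo-determinant is a mixed discriminant of positive semidefinite matrices, for which Chen and Liu recently gave a randomized approximation scheme [7, Appendix C.5]. Matrix product approximations of free fermions [8, 9] are also related. They control an error in norm, which does not give relative accuracy for exponentially small probabilities.

This paper removes both the exponential cost and the randomness. The precise assumptions are in Section 2, and the contributions are as follows.

- We give a deterministic polynomial-time approximation of the density of any subset of the eigenvalues for the three classical weights with nonnegative exponents. Real and quaternion matrices are included, as is every other fixed rational $\beta>0$.
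- For even $\beta$ and integer exponents, the dependence of the cost on the accuracy is $\varepsilon^{-\eta}$ for every fixed $\eta>0$. Monte Carlo averaging costs order $\varepsilon^{-2}$.
- We give a deterministic quasi-polynomial algorithm for correlated central complex Wishart matrices at separated points.

All errors are relative, so the results also apply in the tails. We do not treat the noncentral Wishart case of [4].

We order eigenvalues increasingly and write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Finite subsets of $\mathbb R$ are identified with increasing vectors and compared coordinatewise. Dyadic intervals have the form $[k2^j,(k+1)2^j)$, and $\langle g\rangle_J$ is the mean of $g$ on $J$. Constants $C$, and those implicit in $O(\cdot)$ and $\operatorname{poly}(\cdot)$, are effective and depend only on $\beta$ unless stated otherwise. Time means bit operations, and $0<\varepsilon<1/2$.

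Section 2 states the results, and Section 3 proves those for the classical weights. Section 4 applies them to distribution functions. Section 5 treats correlated Wishart matrices, and Section 6 concludes.

## 2. Main results

Fix a rational $\beta>0$. We consider $\lambda_1\le\dots\le\lambda_M$ with density

$$f(x)=K\,\Delta(x)^\beta\prod_{i=1}^M\xi(x_i) \tag{2.1}$$

in the following cases, where $\alpha,\alpha'\ge0$ are rational.

1. *Gaussian:* $\xi(x)=e^{-x^2}$ on $\mathbb R$.
2. *Uncorrelated central Wishart:* $\xi(x)=x^\alpha e^{-x}$ on $(0,\infty)$.
3. *Null double Wishart:* $\xi(x)=x^\alpha(1-x)^{\alpha'}$ on $(0,1)$.

Up to scaling, $\beta=1,2,4$ correspond to real, complex and quaternion matrices. The constant $K$ is an explicit product of gamma functions and elementary factors [10]. We also consider a fourth case.

4. *Correlated central complex Wishart.* Let $\mathbf X$ be a $p\times N$ standard complex Gaussian matrix, let $\boldsymbol\Sigma>0$ have rational eigenvalues $\sigma_1,\dots,\sigma_N$, and put $M=\min(p,N)$. The nonzero eigenvalues of $\mathbf X\boldsymbol\Sigma\mathbf X^\dagger$ have density

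$$f(x)=K\,\Delta(x)^2\,\mathcal I(x)\prod_{i=1}^M x_i^{|N-p|},\qquad \mathcal I(x)=\mathbb E\exp\Big(-\sum_{i=1}^M x_i(\mathbf U^\dagger\boldsymbol\Sigma^{-1}\mathbf U)_{ii}\Big). \tag{2.2}$$

Here $\mathbf U$ is Haar distributed on $U(N)$, and $K$ is $(\det\boldsymbol\Sigma)^{-p}$ times the uncorrelated constant.

We first solve a discrete problem, in which the sites and weights are arbitrary.

**Definition 2.1.** A *lattice model* consists of rational sites $t_1<\dots<t_n$, positive rational weights $w(t_j)$, an integer $1\le M\le n$, and integers $l_j,u_j$. A *configuration* is a set $A$ of $M$ sites, with counting function $a(t)=|A\cap(-\infty,t]|$. It is *admissible* if $l_j\le a(t_j)\le u_j$ for all $j$. Put

$$F(A)=\Delta(A)^\beta\prod_{t\in A}w(t)$$

for admissible $A$, and $F(A)=0$ otherwise. The *partition function* is $Z=\sum_AF(A)$.

**Theorem 2.1.** *The partition function of a lattice model of bit length at most $R$, where $R\ge2$, can be computed deterministically with relative error $\varepsilon$ in time*

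$$\exp\Big(C\sqrt{\log R\,\log(R/\varepsilon)}\Big)\le(R/\varepsilon)^C .$$

Now take any $L\le M$, any ranks $i_1<\dots<i_L$, and rational points $y_1<\dots<y_L$ in the interior of the support. Let $Q\ge2$ be an integer that bounds $M$, $\alpha$, $\alpha'$, all $|y_\ell|$, and the bit length of the input. The next theorem is our main result.

**Theorem 2.2.** *In cases 1–3, the joint density $f_{\lambda_{i_1},\dots,\lambda_{i_L}}(y_1,\dots,y_L)$ can be computed deterministically with relative error $\varepsilon$ in time $(Q/\varepsilon)^C$. If $\beta$ is an even integer and $\alpha,\alpha'$ are integers, then time $Q^{C(\beta,\eta)}\varepsilon^{-\eta}$ suffices for every fixed $\eta>0$.*

**Theorem 2.3.** *In case 4, suppose that $Q$ also bounds $p$, $N$, all $\sigma_i$ and $1/\sigma_i$, the number $1/y_1$, and all $1/(y_{\ell+1}-y_\ell)$. Then the joint density can be computed deterministically with relative error $\varepsilon$ in time $\exp(C\log^3(Q/\varepsilon))$.*

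## 3. Proof of Theorems 2.1 and 2.2

We show that almost all of $Z$ comes from configurations whose counting function is close to its mean at every scale. On these configurations, the interaction between an interval and its complement has a short expansion with small relative error. The configurations inside an interval can then be replaced by a few weighted representatives.

Dynamic programming over the values $a(t_j)$ decides whether $Z>0$, so we assume this. Given admissible $A,B$ with counting functions $a,b$, let $A',B'$ have counting functions $\lceil(a+b)/2\rceil$ and $\lfloor(a+b)/2\rfloor$. They consist of the odd-ranked and even-ranked points of the multiset union of $A$ and $B$, and both are admissible.

For use in Section 5, Lemmas 3.1–3.3 allow $F$ to contain an extra factor $D(A)>0$. It must be computable in polynomial time to any precision, satisfy $|\log D|\le\operatorname{poly}(R)$, and obey

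$$D(A)D(B)\le D(A')D(B'). \tag{3.1}$$

Probabilities refer to the measure $F/Z$.

### 3.1. Concentration and centering

For a pair $e=(J,J')$ of adjacent dyadic intervals of equal length, with $J$ on the left, put $\nabla_eg=\langle g\rangle_{J'}-\langle g\rangle_J$.

**Lemma 3.1.** *Let $\pi_e\in[0,1]$ be finitely many coefficients with $\sum_e\pi_e\le S$, where $S\ge1$. Put $\|g\|^2=\sum_e\pi_e(\nabla_eg)^2$. Then, for $\theta\ge0$,*

$$\Pr\{\|a-\mathbb Ea\|^2>C(S+\theta)\}\le2e^{-\theta}.$$

*Proof.* For $T$ larger than the diameter of the sites, integration pair by pair gives

$$\iint_{0<t-s<T}\binom{a(t)-a(s)}2\frac{ds\,dt}{(t-s)^2}=\sum_{\substack{x,x'\in A\\ x<x'}}\Big(\log\frac T{x'-x}-1+\frac{x'-x}T\Big).$$

Apply this to $A,B,A',B'$ and let $T\to\infty$. On any interval, the counts of $A'$ and $B'$ differ by at most one and have the same sum as those of $A$ and $B$. With $h=a-b$ we obtain

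$$\log\frac{\Delta(A')\Delta(B')}{\Delta(A)\Delta(B)}=\Gamma(h):=\iint_{s<t}\Big\lfloor\frac{(h(t)-h(s))^2}4\Big\rfloor\frac{ds\,dt}{(t-s)^2}.$$

By Jensen's inequality, $(\nabla_eh)^2-1$ is at most four times the mean of $\lfloor(h(t)-h(s))^2/4\rfloor$ on $J\times J'$. A given point $(s,t)$ lies in at most one such square of each side length, and that length exceeds $(t-s)/2$. The sum of $|J|^{-2}$ over these squares is therefore at most $\frac{16}3(t-s)^{-2}$. Hence $\|h\|^2\le S+22\,\Gamma(h)$, and

$$F(A)F(B)\le e^{-\beta(\|a-b\|^2-S)/22}F(A')F(B').$$

We now follow Maurey's derivation of concentration from the Prékopa–Leindler inequality [11], using the discrete version of Klartag and Lehec [12, Theorem 1.4]; see also [13]. It concerns nonnegative, finitely supported functions on $\mathbb Z^n$ that satisfy

$$f_1(a)f_2(b)\le f_3(\lfloor(a+b)/2\rfloor)\,f_4(\lceil(a+b)/2\rceil)\quad\text{for all }a,b,$$

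and it concludes that $\sum f_1\sum f_2\le\sum f_3\sum f_4$. The case of general $n$ follows from $n=1$ by summing one coordinate at a time.

Identify a configuration with $(a(t_j))_j$. If two events $\mathcal A,\mathcal B$ are at distance at least $r$ in the seminorm, we get

$$\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-\beta(r^2-S)/22}. \tag{3.2}$$

First use (3.2) with a single pair $e$, taking for $\mathcal A$ either side of a median of $\nabla_ea$. This gives $\operatorname{Var}(\nabla_ea)\le C$. For general coefficients it follows that $\mathbb E\|a-\mathbb Ea\|^2\le CS$. The event $\mathcal A=\{\|a-\mathbb Ea\|^2\le2CS\}$ thus has probability at least $1/2$, and a second use of (3.2) proves the lemma. ∎

A *center* is a right-continuous step function $\bar a$ with values in $\frac14\mathbb Z$ and jumps only at sites, such that $\sup|\bar a-\mathbb Ea|\le1$. We require it to equal $0$ before $t_1$ and $M$ from $t_n$ on. We find one by moving through a sequence of nearby models, in the spirit of the weight updates in [14].

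**Lemma 3.2.** *Computing $Z$ with relative error $\varepsilon$ reduces to $\operatorname{poly}(R)$ such computations in which a center is given. These use the same sites, data of length $\operatorname{poly}(R)$, and relative error $\min(\varepsilon,1/\operatorname{poly}(R))$.*

*Proof.* Let $\gamma=1+1/(10nM^2)$, and let $V$ be either $a(t_j)$ or $-\sum_ja(t_j)$. Multiplying $F$ by $\gamma^{\theta V}$ changes only the weights. As $\theta$ varies, $\mathbb Ea(t)$ moves at speed $|\operatorname{Cov}(a(t),V)|\log\gamma\le1/10$.

Put $F_k=F\gamma^{-k\sum_ja(t_j)}$. Admissible counting functions are closed under pointwise minimum, so there is a least one, which dynamic programming finds. There are at most $2^n$ configurations, and ratios of nonzero values of $F$ are at most $2^{\operatorname{poly}(R)}$. For a suitable $k=\operatorname{poly}(R)$, the least counting function is therefore within $1/2$ of the mean under $F_k$.

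Suppose that $\bar a$ is within $1/2$ of the mean under $F_{k+1}$. It is then a center for both $F_k$ and $F_k\gamma^{a(t_j)}$. By the mean value theorem, $\log_\gamma$ of the ratio of the second partition function to the first is within $1/10$ of the mean of $a(t_j)$ under $F_k$. Compute this logarithm within $1/10$ and round to $\frac14\mathbb Z$. Doing so for every $j$ gives the mean under $F_k$ within $1/2$. Continue down to $k=0$. ∎

### 3.2. Compression on a tree

Consider a set of admissible configurations, called *good*, and a binary tree of intervals. The root contains all sites, each internal node is partitioned by its children, and each leaf contains at most one site.

Suppose that every configuration has a *type* at each node $I$. The type depends only on the restriction of $a$ to $I$, and it records $a$ at both ends. Write $A=(X,Y)$ for the parts inside and outside $I$. We need three properties.

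- **(P1)** The good configurations of a given type at $I$ form a product set $\mathcal X\times\mathcal Y$.
- **(P2)** The types of the children determine the type of the parent. The triples of types that occur in good configurations can be listed.
- **(P3)** On each such product set there are computable rational-valued functions $\chi_1,\dots,\chi_k$, and real functions $c_j$, such that

$$\Big|F(X,Y)-\sum_{j=1}^k\chi_j(X)c_j(Y)\Big|\le\delta F(X,Y),\qquad \delta\le\tfrac12 .$$

The next lemma uses Carathéodory recombination, as in cubature methods [15].

**Lemma 3.3.** *Suppose that the tree has $\nu$ nodes. Let $\mathcal T$ bound $R$, $\nu$, $k$, $\log(1/\delta)$, the cost of the lists in (P2), and the cost of evaluating each $\chi_j$. Then $\sum_{A\text{ good}}F(A)$ can be computed within a factor $e^{\pm4\delta\nu}$ in time $\operatorname{poly}(\mathcal T)$.*

*Proof.* For each node $I$ and each type we construct a positive measure $\mu$ on at most $k$ points of $\mathcal X$. For every $Y\in\mathcal Y$, the sum $\sum_X\mu(X)F(X,Y)$ will be within a factor $e^{\pm3\delta\nu_I}$ of $\sum_{X\in\mathcal X}F(X,Y)$, where $\nu_I$ is the size of the subtree at $I$. At a leaf, $\mathcal X$ is a single point.

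At an internal node, (P1) and (P2) express $\mathcal X$ as a disjoint union of products $\mathcal X^-\times\mathcal X^+$, one for each compatible pair of child types. Put the product of the children's measures on each piece. Replacing one factor at a time shows that the logarithmic errors add, because all masses are positive.

By Carathéodory's theorem, some positive measure on at most $k$ of the resulting support points has the same integrals of $\chi_1,\dots,\chi_k$. It is found as a basic solution of a linear program. By (P3), this replacement costs a factor at most $(1+\delta)/(1-\delta)\le e^{3\delta}$. At the root we evaluate $F$ on the remaining points and sum over types.

By Cramer's rule, the bit length of the masses at a node, written over a common denominator, exceeds the sum of the corresponding lengths at its children by $\operatorname{poly}(\mathcal T)$. All numbers therefore have polynomial length. ∎

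### 3.3. Good configurations

From now until Section 5, $D=1$. By Lemma 3.2 we may assume that a center is given. Put $h=a-\bar a$. The jumps of $h$ have absolute value at most $3$.

Rescale the sites into $[0,1]$, which changes $Z$ by a known factor. Their gaps then exceed $2^{-\kappa}$ for an integer $\kappa=O(R)$. Let $q$ be the least odd integer above $n(\kappa+1)$. For each site $t$ and each $0\le j\le\kappa$, at most one $r\in\{0,\dots,q-1\}$ puts $2^j(t+r/q)$ at distance less than $1/(2q)$ from $\mathbb Z$. Translate the sites by a value $r/q$ that avoids all these events.

Take $[0,2)$ as the root, and halve every node that contains at least two sites. There are $\operatorname{poly}(R)$ nodes, each of length at least $2^{-\kappa}$. Choose an integer $S=O(\log R)$ with $2^S>\max(4q,R)$. Then

$$\text{no site lies within }2^{-S}|I|\text{ of an endpoint of a node }I. \tag{3.3}$$

For a dyadic interval $J$ of length at most $2$, with halves $J^\pm$, put $d(J)=\langle h\rangle_{J^+}-\langle h\rangle_{J^-}$. We define a rounded mean $m(J)$ and an integer roughness $\rho(J)$. Rounding is always downward, to a multiple of $1/(\kappa+3)$.

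If $J$ contains at most one site, let $m(J)$ be the rounded value of $\langle h\rangle_J$, and put $\rho(J)=3$. Otherwise let $m(J)$ be the rounded average of $m(J^-)$ and $m(J^+)$, and put

$$\rho(J)=\Big\lceil1+|m(J^+)-m(J^-)|+\tfrac14\big(\rho(J^-)+\rho(J^+)\big)\Big\rceil .$$

At most $\kappa+2$ roundings accumulate, so

$$0\le\langle h\rangle_J-m(J)<1,\qquad|d(J)|\le\rho(J),\qquad\rho(J^\pm)\le4\rho(J). \tag{3.4}$$

For every Lipschitz function $\varphi$ we also have

$$\big|\langle(h-\langle h\rangle_J)\varphi\rangle_J\big|\le\rho(J)\,|J|\operatorname{Lip}\varphi . \tag{3.5}$$

This is clear if $J$ contains at most one site. Otherwise, the mean on the left is the average of the corresponding means on $J^\pm$, plus $\frac14d(J)(\langle\varphi\rangle_{J^+}-\langle\varphi\rangle_{J^-})$, and induction applies.

Let $c$ be an endpoint of a node $I$. Let $J_j$ and $J_j'$ be the dyadic intervals of length $2^{-j}|I|$ with endpoint $c$, lying inside and outside $I$ respectively. Call an admissible configuration *good* if, for every $I$ and $c$,

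$$\sum_{j=0}^S\Big[\rho(J_j)^2+\rho(J_j')^2+\big(\lfloor m(J_j)\rfloor-\lfloor m(J_j')\rfloor\big)^2\Big]\le E . \tag{3.6}$$

Its *type* at $I$ consists of $a$ at both endpoints, the number $m(I)$, and all $\rho(J_j)$ and $\lfloor m(J_j)\rfloor$, $0\le j\le S$, at both endpoints.

**Lemma 3.4.** *For a suitable $E=O(\log(R/\varepsilon))$ with $E\ge S$, good configurations have probability at least $1-\varepsilon$, and (P1) and (P2) hold. The lists in (P2), with one good configuration for each type, can be found in time $\exp(O(\sqrt{SE}))$.*

*Proof.* We have $\rho(J)\le3+|d(J)|+\frac14(\rho(J^-)+\rho(J^+))$. Iterating this and applying Cauchy–Schwarz gives

$$\rho(J)^2\le72+4\sum_{\tilde J\subseteq J}\big(|\tilde J|/|J|\big)^2d(\tilde J)^2,$$

where $\tilde J$ runs over dyadic intervals with at least two sites. The weights $(|\tilde J|/|J|)^2$ sum to at most $2$ for fixed $J$. For fixed $\tilde J$, they sum to at most $4/3$ along a nested chain of intervals $J$.

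The left side of (3.6) is therefore at most $CS+C\sum_e\pi_e(\nabla_eh)^2$, with $\pi_e\in[0,1]$ and $\sum_e\pi_e=O(S)$. Since $|\nabla_e(\bar a-\mathbb Ea)|\le2$, Lemma 3.1 and a union bound give the first claim.

Fix a node $I$. A condition (3.6) based at an interior point of $I$ involves only the restriction of $a$ to $I$. In any other condition, each interval is of one of three kinds.

- It is disjoint from $I$. Its data then depend only on the outside.
- It is an ancestor of $I$. Its data are then determined by the outside, $m(I)$ and $\rho(I)$.
- It lies in $I$ and shares an endpoint with $I$. Either its data are recorded in the type, or by (3.3) it contains no site and its data are determined by $a$ at that endpoint.

Exchanging the inside parts of two good configurations of the same type therefore preserves goodness. It also preserves admissibility, which is a pointwise condition on $a$. This proves (P1).

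In the same way, the children's types determine the parent's type and decide all conditions based at its midpoint. The type of the root decides the conditions at its endpoints.

We need only consider types whose recorded roughnesses have sum of squares at most $E$ at each end. By (3.4), consecutive values $\lfloor m(J_j)\rfloor$ differ by at most $\rho(J_j)+2$. Apart from $\operatorname{poly}(R)$ choices for $m(I)$ and the endpoint counts, a type is thus an integer vector of length $O(S)$ and $\ell^1$ norm $O(\sqrt{SE})$. There are $\exp(O(\sqrt{SE}))$ such vectors. One pass up the tree finds the types attainable subject to the interior conditions. One pass down finds those that extend to good configurations, together with witnesses. ∎

### 3.4. Separation of the interaction

We use multipole expansions, as in [16], and count the resulting monomials by integer partitions.

**Lemma 3.5.** *If $\log(1/\delta)=O(E)$, then (P3) holds with $k=\exp(O(\sqrt{SE}))$ functions, computable within the same time bound.*

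*Proof.* Fix a node $I$, a type, and its witness $(X^0,Y^0)$, with function $h^0$. Let $(X,Y)$ be good and of the same type, with function $h$. Write $u$ and $v$ for the restrictions of $h-h^0$ to $I$ and to its complement. Both have compact support, and by (3.3) both vanish within $2^{-S}|I|$ of the endpoints of $I$. The weights cancel in the following ratio, and two integrations by parts give

$$\log\frac{F(X,Y)F(X^0,Y^0)}{F(X,Y^0)F(X^0,Y)}=\beta\iint\log|s-t|\,du(s)\,dv(t)=\beta\iint\frac{u(s)v(t)}{(s-t)^2}\,ds\,dt . \tag{3.7}$$

Let $\|g\|_J$ be the supremum of $|\langle g\varphi\rangle_J|$ over complex $\varphi$ with $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1/|J|$. By (3.5),

$$\|h-h^0\|_J\le|\langle h-h^0\rangle_J|+\rho(J)+\rho^0(J),$$

where $\rho^0$ is the roughness of the witness.

The support of $u$ is covered by the intervals $W=J_j\setminus J_{j+1}$, $1\le j<S$, taken at both ends of $I$. Let $3I$ be the concentric interval of triple length. The support of $v$ within $3I$ is covered by the intervals $W'=J'_j\setminus J'_{j+1}$, $0\le j<S$. The two configurations have the same values $\lfloor m(J_j)\rfloor$, so (3.4) and (3.6) give

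$$\sum_W\|u\|_W^2+\sum_{W'\subset3I}\|v\|_{W'}^2\le CE . \tag{3.8}$$

To cover the rest of the support of $v$, let $I=I_0\subset I_1\subset\cdots$ be the chain of ancestors. The set $3I_{j+1}\setminus3I_j$ consists of three dyadic intervals $W'$ of length $2^j|I|$, each of them half of a neighbor of $I_{j+1}$. Use (3.4) and the first term of (3.6) at each of $I_1,\dots,I_{j+1}$. They give $\rho(W')\le4\sqrt E$ and $|\langle h\rangle_{W'}-\langle h\rangle_I|\le C(j+1)\sqrt E$, and the same holds for $h^0$. Hence

$$\|v\|_{W'}\le C(j+1)\sqrt E . \tag{3.9}$$

Put $\phi(z)=\int v(t)(t-z)^{-2}dt$, and let $c_W$ be the midpoint of $W$. Each $W$ is at distance at least $|W|$ from the complement of $I$, and each $W'$ is at distance at least $|W'|$ from $I$. Thus $|t-z|\ge(|W|+|W'|)/3$ for $t\in W'$ and complex $z$ with $|z-c_W|\le|W|$. Therefore

$$\gamma_W:=|W|\sup_{|z-c_W|\le|W|}|\phi(z)|\le C\sum_{W'}\frac{|W||W'|}{(|W|+|W'|)^2}\|v\|_{W'} .$$

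There are boundedly many intervals of each length, so this kernel has bounded row and column sums. Schur's test and (3.8) control the terms with $W'\subset3I$. By (3.9), the other terms contribute at most $C\sqrt E\,|W|/|I|$. It follows that $\sum_W\gamma_W^2\le CE$.

Expand $\phi$ at each $c_W$. The right side of (3.7) becomes $\Lambda(1)$, where

$$\Lambda(z)=\beta\sum_W\sum_{j\ge0}z^{j+1}u_{W,j}v_{W,j},$$

$$u_{W,j}=\Big\langle u(s)\Big(\frac{s-c_W}{|W|}\Big)^j\Big\rangle_W,\qquad v_{W,j}=\frac{|W|^{j+1}\phi^{(j)}(c_W)}{j!}.$$

The numbers $u_{W,j}$ are rational and depend only on $X$, while the $v_{W,j}$ depend only on $Y$. The definition of $\|u\|_W$ gives $|u_{W,j}|\le(2j+1)2^{-j}\|u\|_W$, and Cauchy's estimate gives $|v_{W,j}|\le\gamma_W$. Hence $|\Lambda(z)|\le CE$ for $|z|\le3/2$.

The Taylor polynomial of $e^{\Lambda(z)}$ of degree $k_0$ therefore has relative error at most $3e^{2CE}(2/3)^{k_0}$ at $z=1$. This is below $\delta/3$ for some $k_0=O(E)$.

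Give $u_{W,j}$ the weight $j+1$. The Taylor polynomial is a linear combination of the monomials in these variables of total weight at most $k_0$, with coefficients depending only on $Y$. For every $\theta>0$, the number of these monomials is at most

$$e^{\theta k_0}\prod_{j\ge1}(1-e^{-\theta j})^{-2S}\le\exp\Big(\theta k_0+\frac{\pi^2S}{3\theta}\Big).$$

Taking $\theta=\sqrt{S/E}$ gives $\exp(O(\sqrt{SE}))$. The functions $\chi_j$ are these monomials, all multiplied by one rational approximation of $F(X,Y^0)$ with relative error $\delta/3$. ∎

Lemmas 3.2–3.5, with $\delta=\varepsilon/(4\nu)$ and $\varepsilon$ reduced by a constant factor, prove Theorem 2.1.

### 3.5. From integrals to sums

The marginal density is the integral of $f$ over the $M-L$ free coordinates, with $x_{i_\ell}=y_\ell$. The next lemma covers all four cases. In case 4 we use $\xi(x)=x^{|N-p|}$ and keep the factor $\mathcal I(A)$ in $F$.

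**Lemma 3.6.** *One can construct a lattice model of bit length $\operatorname{poly}(Q/\varepsilon)$ such that $KZ$ approximates the marginal density with relative error $O(\varepsilon)$. Under the assumptions of Theorem 2.3, its sites and their inverse gaps are bounded by $\operatorname{poly}(Q/\varepsilon)$.*

*Proof.* Write $f=KPG$. The factor $P$ is a product of nonnegative powers of forms $x_j-x_i$, $x_i$ or $1-x_i$, with total exponent $\operatorname{poly}(Q)$. Each form that occurs is positive on the ordered domain. The factor $G$ is $e^{-\sum x_i^2}$, $e^{-\sum x_i}$, $1$ or $\mathcal I$.

In every case $G(0)=1$, and $\log G$ has Lipschitz constant $\operatorname{poly}(Q,T)$ on $[-T,T]^M$. When the support is unbounded, $G(x)\le e^{1-\max_i|x_i|/Q}$ on it.

As break points take the $y_\ell$, the finite ends of the support, and those of $\pm(Q+1)$ that lie in the support. A *cell* prescribes the number of free coordinates in each resulting interval. The integration domain is a union of cells up to a null set, so it suffices to obtain a relative estimate on each cell.

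*Truncation.* Consider the part of a cell where $\max_i|x_i|-(Q+1)\in(j-1,j]$, for an integer $j\ge1$. Divide every positive excess $|x_i|-(Q+1)$ by $j$. The image lies in the same cell and in $[-Q-2,Q+2]^M$. Each form shrinks by a factor at most $j$, and the Jacobian is at least $j^{-M}$. This part therefore carries at most a fraction $j^{\operatorname{poly}(Q)}e^{\operatorname{poly}(Q)-j/Q}$ of the integral over the cell.

We may thus truncate the support to $[-T,T]$, with relative error $\varepsilon$, for an integer $T=\operatorname{poly}(Q,\log(1/\varepsilon))$ with $T\ge Q+2$.

*Discretization.* Rescale every interval to $(0,1)$. A cell becomes a product of order simplices, and it contains a cube of radius $1/(2M+3)$ about some point $z$. For $x,x'$ in the cell and $0<\theta\le1/2$, positivity of the forms and the Lipschitz bound give

$$f((1-\theta)x+\theta x')\ge e^{-\theta\Theta}f(x),\qquad \Theta=\operatorname{poly}(Q,T). \tag{3.10}$$

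Use a grid of mesh $\omega\le\theta/(2M+3)$, with $1/\omega$ an integer. For the grid points $g$ in the cell, the cubes $(1-\theta)(g+[0,\omega)^{M-L})+\theta z$ are disjoint. They consist of points $(1-\theta)g+\theta x'$ with $x'$ in the cell.

Conversely, for $x$ in the cell, rounding $(1-\theta)x+\theta z$ down gives a grid point $(1-\theta)x+\theta x'$ with $x'$ in the cell. Each grid point arises from a set of volume at most $(\omega/(1-\theta))^{M-L}$.

By (3.10), the integral and its Riemann sum agree within the factor $e^{\theta\Theta}(1-\theta)^{-M}$ in both directions. Take $\theta=\varepsilon/(\Theta+M)$.

Return to the original scale. The sites are the interior grid points, weighted by $\xi$ times the local mesh, and the points $y_\ell$, weighted by $\xi(y_\ell)$. Round the weights to rationals with relative error $\varepsilon/M$. Finally, require $a=i_\ell$ at $y_\ell$ and $a=i_\ell-1$ at the preceding site. ∎

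*Proof of Theorem 2.2.* The first statement follows from Lemma 3.6 and Theorem 2.1.

For the second, truncate as above. Replace the exponential in $\xi$, if there is one, by a Taylor polynomial with relative error $\varepsilon/M$ on $[-T,T]$. The integrand becomes a symmetric polynomial, of degree at most $k_1=\operatorname{poly}(Q,\log(1/\varepsilon))$ in each variable.

Let $\omega=1/(8k_1^4)$. The nodes $\omega,2\omega,\dots,1-\omega$ carry a nonnegative quadrature rule on $[0,1]$ that is exact to degree $k_1$. Rules of this kind are classical, and we recall the argument.

By Farkas' lemma, it suffices to show that $\int_0^1g\ge0$ whenever $g$ has degree at most $k_1$ and is nonnegative at the nodes. Normalize $\max_{[0,1]}|g|=1$. Markov's inequality gives $|g'|\le2k_1^2$, so $g\ge-2k_1^2\omega$ and $\max g=1$. Hence $\int_0^1g\ge1/(4k_1^2)-2k_1^2\omega=0$. Linear programming finds rational weights for the rule.

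Use this rule on each interval, discarding nodes of weight zero. By symmetry, the integral over a cell is the integral over the corresponding product of intervals, divided by the factorials of the counts. The rule evaluates it exactly. Terms with a repeated node vanish, so the result is a sum over subsets of the nodes.

We obtain a lattice model with $R=\operatorname{poly}(Q,\log(1/\varepsilon))$. The bound in Theorem 2.1 is at most $R^{C(\beta,\eta)}\varepsilon^{-\eta/2}$, which proves the claim. ∎

## 4. Application to joint distribution functions

The same algorithms apply when each eigenvalue is confined to its own window.

**Theorem 4.1.** *Let $v_k\le v_k'$, $1\le k\le M$, be rational or infinite, and let $Q$ also bound their total bit length and the absolute values of the finite ones. In cases 1–3,*

$$\Pr\{v_k\le\lambda_k\le v'_k\ \text{ for all }k\}$$

*can be computed deterministically with relative error $\varepsilon$ within the bounds of Theorem 2.2. In case 4 the bound of Theorem 2.3 holds, provided that $Q$ bounds $p,N,\sigma_i,1/\sigma_i$, and that distinct numbers among $0$ and the finite endpoints are at least $1/Q$ apart.*

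*Proof.* Use the finite endpoints in the support in place of the $y_\ell$ as break points in Section 3.5, and fix no coordinate. Up to a null set, the event is a union of cells, and the estimates of that section hold on each cell. On the lattice, the event says that $a(t)\le k-1$ for $t<v_k$ and that $a(v'_k)\ge k$. These constraints are allowed by Definition 2.1. Apply Theorem 2.1, or in case 4 the lattice algorithm of Section 5. ∎

Special cases are the joint distribution function of any subset of the eigenvalues, and the probability of prescribed eigenvalue counts in a partition of the line into intervals.

## 5. Results for correlated complex Wishart matrices

We now prove Theorem 2.3. The factor $\mathcal I$ is not a pair interaction, so Lemma 3.5 does not apply. We use a monotonicity property to compare it with the uncorrelated case.

The Harish-Chandra–Itzykson–Zuber formula, in the confluent form of [4, Lemma 5.1], gives after elimination of the constant columns

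$$D(x):=\Delta(x)\mathcal I(x)=\det[\psi(x_1),\dots,\psi(x_M)]. \tag{5.1}$$

The components of $\psi:\mathbb R\to\mathbb R^M$ are entire functions. They are explicit rational linear combinations of the functions $t^ke^{-t/\sigma_i}$, $|k|\le N$.

Since $\mathcal I>0$, the matrix $[\psi(t_1),\dots,\psi(t_n)]$ has positive maximal minors. The maximal minors of any such matrix satisfy (3.1), by Skandera's inequalities [17]; see also [18, Section 6]. Thus Lemmas 3.1–3.3 apply to the model of Lemma 3.6, with $\beta=1$, this factor $D$, and $R=\operatorname{poly}(Q/\varepsilon)$.

**Lemma 5.1.** *For $W\in\mathbb R^{M-1}$ and $z\in\mathbb R$, the function $\partial_z\log\mathcal I(W,z)$ is nonincreasing in each coordinate of $W$.*

*Proof.* Extend $\mathcal I$ to a symmetric function of $N$ variables, by summing up to $N$ in (2.2). It suffices to prove $\partial_1\partial_N\log\mathcal I\le0$ for $N\ge2$. By continuity we may assume that the $\sigma_i$ are distinct.

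Put $\mathbf B=\mathbf U^\dagger\boldsymbol\Sigma^{-1}\mathbf U$. The eigenvalues of its proper leading principal submatrices are uniformly distributed on the polytope of interlacing arrays [19]. This polytope is closed under coordinatewise maximum and minimum, and each $\mathbf B_{ii}$ is an affine function on it. After tilting by $\exp(-\sum x_i\mathbf B_{ii})$, the density is therefore log-supermodular. For such a density, the FKG inequality [20] says that increasing functions are nonnegatively correlated.

Now $\mathbf B_{11}$ is a coordinate of the array, while $\mathbf B_{NN}$ is a constant minus a sum of coordinates. Their covariance under the tilt is thus nonpositive, and it equals $\partial_1\partial_N\log\mathcal I$. ∎

Put $\mathcal L=\log(Q/\varepsilon)$. Dilate the line so that the sites are at least $8$ apart. They remain positive and bounded by $\operatorname{poly}(Q/\varepsilon)$.

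Every gap contains a dyadic interval of length one. Pass from it through $O(\mathcal L)$ dyadic ancestors to one that contains all the sites, and then to the left neighbor of that ancestor, where $a-\mathbb Ea=0$. This bounds $|a-\mathbb Ea|$ in the gap by a sum of $O(\mathcal L)$ distinct terms $|\nabla_e(a-\mathbb Ea)|$. By Cauchy–Schwarz, Lemma 3.1 and a union bound, there is an integer $H=O(\mathcal L)$ such that

$$\sup|a-\bar a|\le H \tag{5.2}$$

with probability at least $1-\varepsilon$.

In this section, call an admissible configuration good if it satisfies (5.2). Use the tree that adds one site at a time from the left, cutting at the midpoints of the gaps. Let a type consist only of the two endpoint counts. Then (P1) and (P2) are immediate, and (P3) is trivial at the leaves and the root.

**Lemma 5.2.** *If $\log(1/\delta)=O(\mathcal L)$, then (P3) holds at every cut with $\exp(O(\mathcal L^3))$ functions, computable within the same time bound.*

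*Proof.* Move the cut to the origin. Fix the number $k$ of points to its left, and one good configuration $A^0$ of this type. Let $A$ be any good configuration of the same type, so that $|a-a^0|\le2H$. We construct interpolation nodes that do not depend on $A$. Their geometric placement follows the Zolotarev approach to low-rank approximation [21].

*The nodes.* Remove the $\min(M,2H+1)$ largest points of $A^0$. Move each remaining point left by less than $4$, onto $4\mathbb Z+1$. Put the removed points on consecutive elements of $4\mathbb Z+1$ just to the left of these points and of all sites. The resulting set $B^1$ satisfies $B^1_{j+1}\le A_j$ for $j<M$, and its counting function is within $4H+2$ of $a$.

Let $m$ be an integer to be chosen. In each shell $[2^j,2^{j+1})$, $j\ge0$, reflect $m$ points of $B^1$ through the origin, or all of them if there are fewer. Call the result $B$. It consists of $M$ distinct integers, of which at most $k+r$ are negative, where $r=O(H+m\mathcal L)$. Reflection moves points to the left, so

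$$B\setminus\{q\}\le A\setminus\{u\}\qquad(q\in B,\ u\in A). \tag{5.3}$$

Put $U_P(t)=\sum_{v\in P}\log^+|t-v|$. Summation by parts gives $|U_{B^1}-U_A|\le CH\mathcal L$ throughout the range of the points involved.

Each reflection weakly decreases $U(s)$ for $s<0$, and weakly increases $U(q)$ for $q>0$. If $q\in B$ is positive, then $m$ points $v$ of its own shell were reflected, and each has $(q+v)/|q-v|\ge3$. Hence, for a negative site $s$ and a positive $q\in B$,

$$U_B(s)-U_B(q)\le U_A(s)-U_A(q)+CH\mathcal L-m\log3 . \tag{5.4}$$

*Interpolation coefficients.* For a set $P$ of $M$ points, write $\psi(t)=\sum_{u\in P}\ell^P_u(t)\psi(u)$. By Cramer's rule and (5.1),

$$\ell_u^P(t)=\frac{\mathcal I(P\setminus\{u\},t)}{\mathcal I(P)}\prod_{v\in P\setminus\{u\}}\frac{t-v}{u-v}.$$

If the points of $P$ are at least one apart, the product has absolute value at most $e^{U_P(t)-U_P(u)}$.

Let $u(z)$ be the largest point of $A$ not exceeding $z$, or $\min A$ if there is none. Define

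$$g(t)=\int_0^t\partial_z\log\mathcal I(W,z)\Big|_{W=A\setminus\{u(z)\}}dz,\qquad \hat g=g+U_A .$$

Let $u\in A$. For $z>u$ we have $A\setminus\{u(z)\}\le A\setminus\{u\}$, and for $z<u$ the reverse inequality holds. Integrating Lemma 5.1 between $u$ and $t$ gives

$$|\ell_u^A(t)|\le e^{\hat g(t)-\hat g(u)}\qquad(t\in\mathbb R). \tag{5.5}$$

For a negative site $s$ and a positive $q\in B$, Lemma 5.1 and (5.3) give $\mathcal I(B\setminus\{q\},s)/\mathcal I(B)\le e^{g(s)-g(q)}$. Together with (5.4), this yields

$$|\ell_q^B(s)|\le e^{CH\mathcal L}3^{-m}e^{\hat g(s)-\hat g(q)} . \tag{5.6}$$

Construct $B^*$ in the same way, with left and right exchanged. The inequality (5.3) is then reversed. So (5.6) holds for $B^*$, with the same $\hat g$, when $q<0<s$.

*The approximation.* For a site $s$, put

$$\tilde\psi(s)=\sum_{q\in B,\ q<0}\ell_q^B(s)\psi(q)\quad(s<0),\qquad \tilde\psi(s)=\sum_{q\in B^*,\ q>0}\ell_q^{B^*}(s)\psi(q)\quad(s>0).$$

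These vectors do not depend on $A$. By (5.5) and (5.6), for $s\in A$,

$$\tilde\psi(s)=\psi(s)-\sum_{u\in A}\mathcal E_{su}\psi(u),\qquad|\mathcal E_{su}|\le Me^{CH\mathcal L}3^{-m}e^{\hat g(s)-\hat g(u)} .$$

A diagonal conjugation removes the last factor. For some $m=O(\mathcal L^2)$ we therefore have $|\det(\mathrm{Id}-\mathcal E)-1|\le\delta/10$. Thus $\det[\tilde\psi(s)]_{s\in A}$ approximates $D(A)$ with relative error $\delta/10$, and $r=O(\mathcal L^3)$.

*The number of terms.* The vectors $\tilde\psi(s)$ with $s<0$ lie in a fixed subspace of dimension at most $k+r$. Those with $s>0$ lie in a fixed subspace of dimension at most $M-k+r$. The two subspaces span $\mathbb R^M$, because the determinant is nonzero. Their intersection therefore has dimension at most $2r$.

Choose a basis adapted to the two subspaces, and expand the determinant along its first $k$ columns. A nonzero term is determined by a subset of the basis of the intersection. There are thus at most $2^{2r}$ terms, each a function of $X$ times a function of $Y$.

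The same argument applies to the remaining factor $\Delta$, with $\mathcal I=1$ and $\psi(t)=(1,t,\dots,t^{M-1})$. The weights factor across the cut. Multiplying the two expansions gives at most $2^{4r}$ terms.

*Precision.* At the sites and nodes, the entries of $\psi$ are at most $2^{\operatorname{poly}(Q/\varepsilon)}$ in absolute value, and the maximal minors are at least $2^{-\operatorname{poly}(Q/\varepsilon)}$. Before the construction, round these entries to $\operatorname{poly}(Q/\varepsilon)$ bits, so that every maximal minor has relative error at most $\delta/10$. The bounds (5.5) and (5.6) at these points change by a factor at most $2$. All remaining steps are exact rational linear algebra. ∎

Lemmas 3.3 and 5.2 approximate the partition function in time $\exp(O(\mathcal L^3))$ when a center is given. Lemma 3.2 supplies the center, and Lemma 3.6 returns to the density. This proves Theorem 2.3.

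## 6. Conclusions

For the three classical weights with nonnegative exponents and fixed rational $\beta>0$, the density and distribution function of any subset of the ordered eigenvalues can be approximated deterministically, with relative error $\varepsilon$, in time polynomial in $Q$ and $1/\varepsilon$. This replaces the factorial cost in [4] and extends the scope beyond complex matrices. For correlated central complex Wishart matrices at separated points, the cost is quasi-polynomial.

The exponents have not been optimized, and we make no claim about practical running times. We leave open a polynomial bound in the correlated case, and a comparable result for noncentral Wishart matrices.
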